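# Non-convex scenario optimization via Markov's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** A theorem of Garatti and Campi bounds the risk of a data-driven decision in terms of its complexity, the least number of observations from which the decision can be recovered. The theorem covers all consistent decision maps applied to independent and identically distributed observations, with no convexity or non-degeneracy assumption. We give a half-page proof of it, for arbitrary risk thresholds and with the same bound. The proof sums over all sub-samples that reproduce the decision, weights each by the reciprocal of a conditional probability, and applies Markov's inequality. It needs no duality theory. Unlike the recent elementary argument of Paccagnan and Tirlea for compression schemes, it also needs no distinguished sub-sample, no symmetrization and no recursion over sample sizes. Still for consistent maps, it has two by-products: a risk bound that improves on the standard one whenever the support list is not unique, and a bound on an averaged risk for independent observations with different distributions.

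**Keywords** Scenario approach · Non-convex optimization · Data-driven decision making · Sample compression · Markov's inequality

**Mathematics Subject Classification** 90C15 · 90C26 · 62C05 · 68T05

## 1 Introduction

A decision computed from data is meant to be used in situations that the data do not contain. One would like to know how often it will fail there, preferably without setting observations aside for testing. The scenario approach answers this question for a wide range of decision methods. Its most general guarantee is easy to state and to apply, and this paper shows that it is also easy to prove.

### 1.1 The scenario approach

Let $\delta_1,\dots,\delta_N$ be independent observations, called *scenarios*, of an uncertain quantity $\delta$ with unknown distribution $\mathbb P$. The basic example of a scenario decision is the solution to

$$
\min_{z\in\mathcal Z}\ c(z)\qquad\text{subject to: } z\in\mathcal Z_{\delta_i},\quad i=1,\dots,N, \tag{1}
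$$

where $\mathcal Z_\delta$ is the set of decisions that are *appropriate* for $\delta$. The *risk* of the solution is the probability that it is not appropriate for a new $\delta$.

For convex problems, the risk was first bounded in terms of the number of optimization variables [1, 2]. Later results [3, 4] use the *complexity*, the size of a smallest *support list*, that is, of a smallest sub-list of scenarios that returns the same solution. These results assume *non-degeneracy*, or almost sure uniqueness of the support list, which often fails in non-convex problems. Garatti and Campi [5] removed this assumption for all decision maps with a natural property called *consistency*. Their main result, Theorem 3 in [5], and its specialization, Theorem 4 in [5], are restated below as Theorems 1 and 2.

### 1.2 The proof in [5] and its simplifications

The proof in [5] has five stages.

- (a) *Selection.* One of the smallest support lists is singled out, with the help of auxiliary random numbers attached to the scenarios.
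- (b) *Stability.* The selection is shown not to change when an unselected scenario is deleted.
- (c) *Symmetrization.* The event of interest is partitioned according to the selected list. Exchangeability then reduces its probability to an array of measures, indexed by the size of the list and the size of the sample.
- (d) *Relations in the array.* A normalization is proved for each sample size, together with a recursion linking consecutive sizes.
- (e) *Duality.* These relations define an infinite-dimensional linear program, which is dualized using the theorems of Hahn–Banach and Helly.

The simplest argument we know of is due to Paccagnan and Tirlea [6, Sect. 4.1]. It concerns the *preferent compressions* of [7], for which the outcome of (a) and (b) is a hypothesis, and the particular thresholds of Theorem 2. It replaces the measures by numbers and stage (e) by a finite summation. Stages (c) and (d) remain, with an additional argument for distributions with atoms, and (a) and (b) must still be supplied to reach the setting of [5]. Calafiore [8, Sect. 4] proves a simultaneous bound for nested families of tests. He too reduces the problem to a single compression, and then assigns weights to the sample sizes.

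### 1.3 The contribution of this paper

We prove Theorem 1 under exactly the assumptions of [5], with none of the stages (a)–(e). The proof consists of computing one conditional probability, counting the supersets of a set, and applying Markov's inequality. It invokes no result from scenario theory or sample compression. It also proves the compression bound treated in [6] (Remark 1), so the two arguments can be compared on the same statement.

Section 2 states the theorems and identifies the ideas that come from earlier work. Section 3 presents the two by-products. The proofs are in Sect. 4, and the proof of the main theorem, in Sect. 4.1, can be read right after its statement.

## 2 Scenario decision-making without non-degeneracy assumptions

Let $(\Delta,\mathcal D,\mathbb P)$ be a probability space and $\mathcal Z$ an arbitrary set of decisions. Each $\delta\in\Delta$ comes with a set $\mathcal Z_\delta\subseteq\mathcal Z$ of appropriate decisions. A decision method is a family of maps $M_m:\Delta^m\to\mathcal Z$, $m=0,1,\dots$, where $M_0$ is the decision made without data. The following is Property 1 in [5].

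**Property 1** (consistency) For all $m\ge0$, $n\ge1$ and $\delta_1,\dots,\delta_{m+n}\in\Delta$, with $z=M_m(\delta_1,\dots,\delta_m)$:

- (i) $z$ does not depend on the order of $\delta_1,\dots,\delta_m$;
- (ii) if $z$ is appropriate for each of $\delta_{m+1},\dots,\delta_{m+n}$, then $M_{m+n}(\delta_1,\dots,\delta_{m+n})=z$;
- (iii) otherwise, $M_{m+n}(\delta_1,\dots,\delta_{m+n})\ne z$.

For example, (1) defines consistent maps if a solution always exists and ties are resolved by a fixed order of preference. In general, a decision need not be appropriate for the scenarios from which it was computed.

Fix $N\ge1$, and let $\delta_1,\dots,\delta_N$ be independent and identically distributed (i.i.d.) with law $\mathbb P$. For $I\subseteq[N]:=\{1,\dots,N\}$, let $z_I$ be the decision computed from $(\delta_i)_{i\in I}$, and write $z_N^*=z_{[N]}$. In this notation, Property 1 says that, for $K\subseteq I\subseteq[N]$,

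$$
z_I=z_K\quad\Longleftrightarrow\quad z_K\in\mathcal Z_{\delta_j}\ \text{ for all } j\in I\setminus K. \tag{2}
$$

**Definition 1** (risk) The risk of $z\in\mathcal Z$ is $V(z)=\mathbb P\{\delta: z\notin\mathcal Z_\delta\}$.

**Definition 2** (support list and complexity) A set $K\subseteq[N]$ is *reproducing* if $z_K=z_N^*$. A *support list* is a reproducing set from which no index can be deleted without changing the decision. The *complexity* $s_N^*$ is the least cardinality of a support list or, equivalently, of a reproducing set.

As in [5], measurability is assumed throughout. It suffices that the condition $M_m(\delta_1,\dots,\delta_m)\in\mathcal Z_\delta$ define a measurable subset of $\Delta^{m+1}$ for each $m$. We use the convention $0^0=1$, and $\mathsf P_N$ denotes the real polynomials of degree at most $N$.

**Theorem 1** (Theorem 3 in [5]) *Let the maps $M_m$ satisfy Property 1, and let $\epsilon:\{0,\dots,N\}\to[0,1]$ be arbitrary. Then, for every $\mathbb P$,*

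$$
\mathbb P^N\{V(z_N^*)>\epsilon(s_N^*)\}\le\gamma^*,
$$

*where*

$$
\begin{aligned}
\gamma^*=\inf_{\xi\in\mathsf P_N}\ \ &\xi(1)\\
\text{subject to: }\ &\frac{\xi^{(k)}(t)}{k!}\ge\binom Nk t^{N-k}\,\mathbf 1_{t\in[0,1-\epsilon(k))},\qquad t\in[0,1],\ \ k=0,\dots,N.
\end{aligned} \tag{3}
$$

*Proof* See Sect. 4.1.

In applications, one fixes $\beta\in(0,1)$ and looks for thresholds that hold with confidence $1-\beta$. For $k<N$, let

$$
h_k(t)=\frac\beta N\sum_{m=k}^{N-1}\frac{\binom mk}{\binom Nk}\,\frac1{t^{N-m}},\qquad t\in(0,1]. \tag{4}
$$

This function decreases continuously and strictly from $+\infty$ to $h_k(1)\le\beta$. Hence $h_k(t)=1$, which is equation (5) in [5] rearranged, has a unique solution $t(k)\in(0,1)$. Set

$$
\epsilon(k)=1-t(k)\quad\text{for }k<N,\qquad \epsilon(N)=1. \tag{5}
$$

**Theorem 2** (Theorem 4 in [5]) *Let the maps $M_m$ satisfy Property 1, and let $\epsilon$ be given by (5). Then, for every $\mathbb P$,*

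$$
\mathbb P^N\{V(z_N^*)>\epsilon(s_N^*)\}\le\beta .
$$

*Proof* See Sect. 4.2.

### 2.1 A comparison with earlier arguments

The proofs in [5, 6] partition the sample space. Each sample must therefore be charged to *exactly one* sub-list, in a way that is compatible across sample sizes. This is the source of stages (a)–(d), and the reason why degeneracy and repeated observations need special care.

We instead form a sum of non-negative terms, one for each $I\subseteq[N]$. Its mean is bounded term by term, with no reference to support lists. To bound the sum from below on a given sample, we need only *at least one* reproducing set of size $s_N^*$. That set is chosen after the expectation has been bounded, so the way it is chosen is irrelevant. Further support lists can only increase the sum.

The ingredients have precedents. Conditioning on a sub-sample and testing its decision on the remaining observations goes back to Littlestone and Warmuth [9]. Sub-samples that contain a compression set are used for stable compression schemes in [10, 11]. Estimating the chance that a random sub-sample contains a defining set underlies the Clarkson–Shor technique [12].

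The closest idea we know is in Calafiore [13, Sects. 2.3–2.4]. He works with the family of all sub-lists whose decision accepts the omitted observations, and notes that it is closed under enlargement. He obtains his identity (8), which extends the sampling lemma of [14], by deleting one observation at random. Our sum allows any number of deletions and divides each term by its conditional probability.

The weights in the sum are the dual variables $\lambda_m$ of [5], and combinations of sample sizes also appear in [6, 8]. Averaging non-negative variables of mean at most one before applying Markov's inequality is standard in the theory of e-values [15]. What we contribute is the variable (8) below and its pointwise lower bound (10), whose right-hand side is the ratio of the two sides of the constraint in (3). We do not address the tightness of the bounds, for which see [6, 13].

## 3 Two consequences of the proof

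Neither result in this section is needed for Theorems 1 and 2.

### 3.1 Several support lists give a better bound

Let $\rho_m$ be the fraction of the $m$-element subsets of $[N]$ that are reproducing. This is a function of the data, although it may be expensive to compute. Given $\beta\in(0,1)$, let

$$
h(t)=\frac\beta N\sum_{m=0}^{N-1}\frac{\rho_m}{t^{N-m}},\qquad t\in(0,1]. \tag{6}
$$

If $s_N^*<N$, then $h$ decreases continuously and strictly from $+\infty$ to $h(1)\le\beta$, and we define $\hat\epsilon\in(0,1)$ by $h(1-\hat\epsilon)=1$. If $s_N^*=N$, we set $\hat\epsilon=1$.

**Theorem 3** (counting reproducing sets) *Let the maps $M_m$ satisfy Property 1 and let the scenarios be i.i.d. Then, for every $\mathbb P$,*

$$
\mathbb P^N\{V(z_N^*)>\hat\epsilon\}\le\beta .
$$

*Moreover, with $\epsilon$ given by (5), $\hat\epsilon\le\epsilon(s_N^*)$ on every sample, with equality if and only if the support list is unique as a set of indices.*

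*Proof* See Sect. 4.3.

### 3.2 Scenarios with different distributions

Our proof does not rely on exchangeability. Suppose that $\delta_j$ has law $\mathbb P_j$, and let $V_j(z)=\mathbb P_j\{\delta:z\notin\mathcal Z_\delta\}$. For $K\subsetneq[N]$, define the averaged risk

$$
\overline V_K(z)=\frac1{N-|K|}\sum_{j\notin K}V_j(z).
$$

**Theorem 4** (independent scenarios) *Let the maps $M_m$ satisfy Property 1, and let $\delta_1,\dots,\delta_N$ be independent with arbitrary laws $\mathbb P_1,\dots,\mathbb P_N$. Let $\epsilon:\{0,\dots,N\}\to[0,1]$ be arbitrary. With probability at least $1-\gamma^*$, where $\gamma^*$ is given by (3), every reproducing set $K\subsetneq[N]$ satisfies*

$$
\overline V_K(z_N^*)\le\epsilon(|K|).
$$

*Proof* See Sect. 4.4.

## 4 Proofs

### 4.1 Proof of Theorem 1

Let $\xi(t)=\sum_{m=0}^N\lambda_mt^m$ be feasible for (3). The constraints at $t=0$ give $\lambda_m\ge0$ for all $m$.

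*Step 1: a random variable with mean at most $\xi(1)$.* For $I\subseteq[N]$, let $A_I$ be the event that $z_I$ is appropriate for every $\delta_j$ with $j\notin I$. By independence, the conditional probability of $A_I$ given $(\delta_i)_{i\in I}$ is

$$
p_I=\big(1-V(z_I)\big)^{N-|I|}. \tag{7}
$$

In particular, the finitely many events $A_I\cap\{p_I=0\}$ have probability zero, and we discard them. Let $Y_I=1/p_I$ on $A_I$ and $Y_I=0$ elsewhere. The conditional mean of $Y_I$ given $(\delta_i)_{i\in I}$ is $\mathbf 1_{p_I>0}$, so $\mathbb E[Y_I]\le1$. Therefore the non-negative variable

$$
Y=\sum_{m=0}^N\frac{\lambda_m}{\binom Nm}\sum_{|I|=m}Y_I \tag{8}
$$

satisfies $\mathbb E[Y]\le\sum_m\lambda_m=\xi(1)$.

*Step 2: this variable is at least one when the risk bound fails.* Fix a sample and any reproducing set $K$. Put $k=|K|$ and $t=1-V(z_N^*)$. By (2), $z_K=z_N^*$ is appropriate for every $\delta_j$ with $j\notin K$. By (2) again, adding any of these scenarios leaves the decision unchanged. Thus,

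$$
\text{for every } I\supseteq K,\qquad z_I=z_N^*\ \text{ and }\ A_I\text{ occurs}. \tag{9}
$$

For these sets, $p_I=t^{N-|I|}>0$ and $Y_I=1/t^{N-|I|}$. There are $\binom{N-k}{m-k}$ of them of cardinality $m$, and $\binom{N-k}{m-k}\big/\binom Nm=\binom mk\big/\binom Nk$. Keeping only these terms in (8) gives

$$
Y\ \ge\ \sum_{m=k}^N\lambda_m\,\frac{\binom mk}{\binom Nk}\,\frac1{t^{N-m}}\ =\ \frac{\xi^{(k)}(t)/k!}{\binom Nk\,t^{N-k}}. \tag{10}
$$

If $V(z_N^*)>\epsilon(k)$, then $t\in[0,1-\epsilon(k))$, and the constraint in (3) says that the last ratio is at least one.

Applying Step 2 with $|K|=s_N^*$, and then Markov's inequality, we obtain

$$
\mathbb P^N\{V(z_N^*)>\epsilon(s_N^*)\}\le\mathbb P^N\{Y\ge1\}\le\mathbb E[Y]\le\xi(1).
$$

Taking the infimum over feasible $\xi$ completes the proof. $\square$

### 4.2 Proof of Theorem 2

As in [5], take $\xi(t)=\frac\beta N\sum_{m=0}^{N-1}t^m$, so that $\xi(1)=\beta$. All derivatives of $\xi$ are non-negative on $[0,1]$. The constraints in (3) thus need checking only where their right-hand side is positive, that is, for $k<N$ and $0<t<t(k)$. There they read $h_k(t)\ge1$, which holds because $h_k$ is decreasing and $h_k(t(k))=1$. Hence $\gamma^*\le\beta$, and Theorem 1 applies. $\square$

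**Remark 1** (preferent compressions) Property 1 was used only to obtain (9). Now let $\mathsf c$ map each finite multiset $U$ of scenarios to a sub-multiset of $U$, and let it be *preferent*, meaning that $\mathsf c(U)\subseteq U'\subseteq U$ implies $\mathsf c(U')=\mathsf c(U)$. Let $z_I$ be the compression of the scenarios indexed by $I$, and call $z$ appropriate for $\delta$ if $\mathsf c(z\cup\{\delta\})=z$. Then $V(z_N^*)$ is the probability of change of compression.

Take for $K$ any set of indices whose scenarios form the multiset $z_N^*$. Both assertions in (9) are instances of preference, with $U'=\{\delta_i:i\in I\}$ and $U'=z_N^*\cup\{\delta_j\}$, $j\notin I$, respectively. The proofs above therefore give $\mathbb P^N\{V(z_N^*)>\epsilon(|z_N^*|)\}\le\beta$ for the thresholds (5). This is [7, Theorem 4], the bound reproved in [6], and atoms require no separate treatment.

### 4.3 Proof of Theorem 3

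Use (8) with $\lambda_m=\beta/N$ for $m<N$ and $\lambda_N=0$, so that $\mathbb E[Y]\le\beta$. By (2), $A_I$ occurs exactly when $I$ is reproducing. Hence, almost surely on $\{s_N^*<N\}$, we have $V(z_N^*)<1$ and $Y=h(1-V(z_N^*))$. The event $V(z_N^*)>\hat\epsilon$ forces $s_N^*<N$, and so almost surely implies $Y>1$. Markov's inequality gives the first claim.

For the second claim, let $K$ be a support list of size $k=s_N^*$. If $k=N$, then $K$ is the only support list and $\hat\epsilon=\epsilon(N)=1$. Suppose that $k<N$. By (9), all supersets of $K$ are reproducing, and their contribution to (6) is exactly $h_k$.

If $K$ is the only support list, every reproducing set can be reduced to $K$ and so contains it. Then $h=h_k$ and $\hat\epsilon=\epsilon(k)$.

If there is another support list $K'$, it cannot contain $K$, since by (9) an index of $K'\setminus K$ could then be deleted. Thus $|K'|<N$, and $K'$ adds a positive term to (6). Then $h>h_k$ on $(0,1]$, which gives $\hat\epsilon<\epsilon(k)$. $\square$

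### 4.4 Proof of Theorem 4

Step 1 in Sect. 4.1 holds with (7) replaced by $p_I=\prod_{j\notin I}(1-V_j(z_I))$, and (9) is unchanged. Fix a sample and a reproducing set $K$ of size $k<N$. The numbers $t_j=1-V_j(z_N^*)$, $j\notin K$, are positive because $p_K>0$. Let $g$ be their geometric mean and $t=1-\overline V_K(z_N^*)$ their arithmetic mean, so that $g\le t$.

Among the sets $I\supseteq K$ of cardinality $m$, the fraction that omits a given $j\notin K$ is $(N-m)/(N-k)$. The geometric mean of $Y_I=\prod_{j\notin I}t_j^{-1}$ over these sets is therefore $1/g^{N-m}$. Their arithmetic mean is at least as large, and hence at least $1/t^{N-m}$.

This proves (10) with the present $t$. Consequently, $Y\ge1$ almost surely on the event that some reproducing $K\subsetneq[N]$ has $\overline V_K(z_N^*)>\epsilon(|K|)$. Markov's inequality and the infimum over feasible $\xi$ conclude the proof. $\square$
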